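\documentclass[12pt]{amsart}

\usepackage{natbib}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bi}{{\mathbf i}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\LC}{\R_{LC}\langle\langle X\rangle\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title[Rearrangement Symmetries in Analytic Systems]
{On the Classification of Rearrangement Symmetries in Analytic Input-Output Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The terminal output of a Chen--Fliess series is unchanged by every measure-preserving rearrangement of the input in time if the generating series is exchangeable, and by time reversal if it is coefficient reversible. This paper determines which other rearrangements can be symmetries. The first result is a rigidity theorem for analytic input-output functionals that are not of Wiener type, that is, whose Volterra kernels are not all analytic across the diagonals. If two such functionals are related by an invertible nonsingular time change and an invertible gain, both merely measurable, then the time change is almost everywhere a homeomorphism between the circles obtained by joining the ends of the time intervals. The second result is that, on all sufficiently short intervals, the rearrangement symmetries of a locally convergent single-output series are of exactly one of six types. Each type is characterized in terms of the generating series. Finally, a minimal analytic state space system having a nontrivial rearrangement symmetry on arbitrarily short intervals is shown to have a finite dimensional Lie algebra.
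\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The study of symmetry with respect to time in system theory goes back at least to \citet{Willems_78}, who asked what structure time reversibility forces on the realizations of a linear system. The linear theory was developed further by \citet{Fagnani-Willems_91}. For nonlinear systems given by a Chen--Fliess series, three symmetries in time have been identified. The {\em exchangeable} series of \citet{Fliess_81} produce outputs that depend only on the elapsed time and the integrals of the inputs, so the input values may be presented in any order. \citet{Gray-Verriest_25} introduced {\em coefficient reversible} series and proved that their output at time $t$ is unchanged when the input on $[0,t]$ is played backwards. They also showed that two families of such series, both linear and palindromic, have no finite dimensional realization. In the setting of path signatures, \citet{Diehl-etal_24} proved that a polynomial is unaffected by moving an initial piece of a path to its end exactly when it is a linear combination of cyclic sums of words.

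Each of these results concerns a transformation of time chosen in advance. They leave open which transformations can be symmetries at all. One could imagine, for example, a system that is sensitive to the order of its input values but ignores a particular exchange of five subintervals, or a mixing transformation. The closest classification comes from permutation group theory. By a theorem of \citet{Cameron_76}, there are five closed groups of permutations of the rationals that contain all the increasing ones. They preserve, respectively, the linear order, the linear order up to reversal, the circular order, the circular order up to reversal, and nothing. This predicts the answer for systems without drift, whose Volterra kernels depend only on the order of their arguments. In the presence of drift the kernels depend on the times themselves, Cameron's theorem does not apply, and other groups occur.

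The first goal here is a rigidity theorem (Theorem~\ref{th:rigidity}). An analytic functional is said to be of {\em Wiener type} if its symmetric Volterra kernels are analytic across the diagonals. For a minimal analytic state space system on a short interval, this means that all the vector fields $\ad_{g_0}^lg_i$, $i\geq1$, commute. It is shown that every other analytic functional determines the circular order of time up to reversal. Namely, if an invertible nonsingular time change and an invertible time-varying gain convert it into an analytic functional, then the time change is a homeomorphism of circles. The time change and the gain need only be measurable, and no realization is assumed.

The second goal is to classify the measure-preserving rearrangements that leave the terminal output invariant. Theorem~\ref{th:fixed} does this on a fixed interval. Theorem~\ref{th:six} shows that for a locally convergent series and all sufficiently short intervals there are exactly six possibilities. Five correspond to Cameron's groups. The sixth is an infinite group that folds the interval about a center $a(t)$. The palindromic linear systems of Gray and Verriest belong to this last class.

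The third goal is to answer the question of Willems for these symmetries. Theorem~\ref{th:state-space} shows that a minimal analytic system with a nontrivial rearrangement symmetry on arbitrarily short intervals has a finite dimensional Lie algebra. Its input-output map is therefore realized on a Lie group, where cyclic symmetry means that the output is a class function, and reversibility means that it is invariant under an anti-automorphism fixing the generators.

Section~\ref{sec:prelim} fixes notation and describes the Wiener class. The rigidity theorem is proved in Section~\ref{sec:rigidity}. Sections~\ref{sec:fixed} and \ref{sec:six} give the classification on fixed and on short intervals, and Section~\ref{sec:state} treats realizations. Section~\ref{sec:conclusions} summarizes the results.

\section{Preliminaries}
\label{sec:prelim}

Let $X=\{x_0,x_1,\ldots,x_m\}$ with $m\geq1$, and let $X^\ast$ be the set of words over $X$. All series have real coefficients $(c,\eta)$, so all systems have a single output. The pairing is extended linearly to polynomials. The reversal of a word or polynomial $p$ is written $\tilde p$. The free Lie algebra on $X$ is $\mathcal L(X)$, and $\ad p=x_0p-px_0$. A series $c$ is {\em exchangeable} if $(c,\eta)$ is invariant under all permutations of the letters of $\eta$. It is {\em coefficient reversible} if $(c,\tilde\eta)=(c,\eta)$, and {\em cyclic} if $(c,\eta\xi)=(c,\xi\eta)$, for all words $\eta,\xi$. Every series determines the Lie ideal
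\[
\mathcal I_c=\{p\in\mathcal L(X):(c,\xi p\eta)=0\ \text{ for all }\xi,\eta\in X^\ast\}.
\]

\subsection{Chen--Fliess series}

For an integrable input $u$ with values in $\R^m$, put $u_0=1$, $E_\emptyset[u]=1$, and
\[
E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau,\qquad
F_c[u](t)=\sum_{\eta\in X^\ast}(c,\eta)E_\eta[u](t).
\]
The set $\LC$ of {\em locally convergent} series consists of those satisfying $|(c,\eta)|\leq CM^{|\eta|}|\eta|!$ for some $C,M>0$. If $\tilde u(\tau)=u(t-\tau)$, then
\begin{equation}\label{eq:reversal}
E_{\tilde\eta}[\tilde u](t)=E_\eta[u](t)
\end{equation}
\citep[Section 3]{Gray-Verriest_25}.

For $\bi=(i_1,\ldots,i_k)\in\{1,\ldots,m\}^k$, $k\geq1$, define the power series
\begin{equation}\label{eq:W}
W_\bi(t;\tau_1,\ldots,\tau_k)=\big(c,\ e^{s_0x_0}x_{i_1}e^{s_1x_0}\cdots x_{i_k}e^{s_kx_0}\big),
\end{equation}
where $s_0=t-\tau_1$, $s_j=\tau_j-\tau_{j+1}$ for $0<j<k$, and $s_k=\tau_k$. The derivatives of $W_\bi$ with respect to $s$ at the origin are the coefficients of $c$ on the words $x_0^{n_0}x_{i_1}\cdots x_{i_k}x_0^{n_k}$. If $c\in\LC$, then $W_\bi$ is holomorphic on the convex domain $M\sum_j|s_j|<1$, where
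\begin{equation}\label{eq:bound}
|W_\bi|\leq CM^kk!\,\Big(1-M\sum_j|s_j|\Big)^{-k-1}.
\end{equation}
In terms of $b_i(\tau)=e^{-\tau x_0}x_ie^{\tau x_0}=\sum_l(-\tau)^l\ad^lx_i/l!$,
\begin{equation}\label{eq:Wb}
W_\bi(t;\tau)=\big(c,\ e^{tx_0}b_{i_1}(\tau_1)\cdots b_{i_k}(\tau_k)\big).
\end{equation}

\subsection{Analytic functionals}

A {\em chamber} of $[0,T]^k$ is the set of points whose coordinates are distinct and occur in a prescribed order.

\begin{definition}
An {\em analytic functional} on $[0,T]$ is a Volterra series
\[
F[u]=K_0+\sum_{k\geq1}\frac1{k!}\int_{[0,T]^k}K_k(\tau)\big(u(\tau_1),\ldots,u(\tau_k)\big)\,d\tau,
\]
where each $K_k(\tau)$ is a $k$-linear form on $\R^m$, and:
\begin{enumerate}
\item $K_k(\tau)(v_1,\ldots,v_k)$ is a symmetric function of the pairs $(\tau_j,v_j)$;
\item $\|K_k(\tau)\|\leq C\rho^kk!$ for some constants $C,\rho$;
\item on each chamber, $K_k$ agrees with a function holomorphic near the closure of that chamber. This function is called a {\em branch} of $K_k$.
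\end{enumerate}
\end{definition}

The series converges when $\|u\|_1$ is small. If $c\in\LC$ and $Mt<1$, then $F_{c,t}:u\mapsto F_c[u](t)$ is an analytic functional on $[0,t]$. Indeed, carrying out the integrations that correspond to $x_0$ shows that its branch on $\tau_1>\cdots>\tau_k$ has components $W_\bi(t;\tau)$, and \eqref{eq:bound} gives the required bound.

\subsection{Systems of Wiener type}

\begin{definition}
An analytic functional is of {\em Wiener type} if every $K_k$ extends to a real analytic function on the closed cube $[0,T]^k$. A series $c$ is of {\em Wiener type} if $[\ad^kx_i,\ad^lx_j]\in\mathcal I_c$ for all $i,j\geq1$ and $k,l\geq0$.
\end{definition}

The model is a linear system followed by a memoryless nonlinearity. The bracket condition is familiar from the theory of state space linearization \citep{Krener_73}.

\begin{lemma}\label{le:walls}
Fix $p\in[0,T]$. An analytic functional is of Wiener type if and only if, whenever $1\leq j<k$, there are two chambers that differ only by the interchange of the $j$th and $(j+1)$st largest coordinates and whose branches have the same germ at $(p,\ldots,p)$.
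\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, the symmetry of $K_k$ extends the condition to all such pairs of chambers. Adjacent transpositions generate the symmetric group, so all branches have the same germ at $(p,\ldots,p)$. The intersection of two closed chambers is convex and contains this point. By the identity theorem, their branches have the same germ at every point of the intersection. Hence the branches fit together on the cube.
\end{proof}

\begin{lemma}\label{le:wiener}
A series $c\in\LC$ is of Wiener type if and only if the power series $W_\bi(t;\tau)$ are symmetric in the pairs $(i_j,\tau_j)$. In that case $F_{c,t}$ is of Wiener type whenever $Mt<1$. Otherwise $F_{c,t}$ is not of Wiener type for any sufficiently small $t>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:Wb}, interchanging two adjacent pairs changes $W_\bi$ by
\[
J(t;\tau)=\big(c,\ e^{tx_0}b_{i_1}(\tau_1)\cdots[b_{i_j}(\tau_j),b_{i_{j+1}}(\tau_{j+1})]\cdots b_{i_k}(\tau_k)\big).
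\]
Up to nonzero factors, the coefficients of these series are the values of $c$ on the polynomials $x_0^nq_1\cdots[q_j,q_{j+1}]\cdots q_k$, where each $q_r$ has the form $\ad^lx_i$ with $i\geq1$. Since $qx_0=x_0q-\ad q$, these polynomials span the two-sided ideal generated by the brackets $[q_j,q_{j+1}]$. This proves the first claim. The Taylor coefficients of $J(t;\cdot)$ at $\tau=0$ are holomorphic in $|t|<1/M$, and each is either identically zero or nonzero for all small $t>0$. The other claims follow from Lemma~\ref{le:walls} with $p=0$.
\end{proof}

\section{Rigidity of the circular order}
\label{sec:rigidity}

Maps that agree almost everywhere are identified.

\begin{definition}
A {\em rearrangement} of $[0,T]$ is a measurable map $\varphi:[0,T]\to[0,T]$, not necessarily invertible, that preserves Lebesgue measure. It is a {\em symmetry} of $F$ if $F[u\circ\varphi]=F[u]$ whenever $\|u\|_1$ is sufficiently small. The set of symmetries is $\Sym(F)$.

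A {\em time change} is an invertible map $\varphi:[0,T']\to[0,T]$ such that $\varphi$ and $\varphi^{-1}$ are measurable and preserve null sets. A {\em gain} is a measurable map $A:[0,T']\to GL_m(\R)$.
\end{definition}

\begin{theorem}\label{th:rigidity}
Let $F$ and $F'$ be analytic functionals with $m$ inputs on $[0,T]$ and $[0,T']$, respectively. Assume one of the following:
\begin{enumerate}
\item[(a)] $\varphi$ is a time change, $A$ is a gain, and $F[u]=F'[A\,(u\circ\varphi)]$ whenever both arguments have sufficiently small $L_1$ norm;
\item[(b)] $F'=F$ and $\varphi\in\Sym(F)$.
\end{enumerate}
If $F$ is not of Wiener type, then $\varphi$ agrees almost everywhere with a homeomorphism $\R/T'\Z\to\R/T\Z$.
\end{theorem}

The idea is most easily seen when $\varphi$ exchanges finitely many intervals. At a cut, the end of one interval has one neighbor on the time axis of $F$ and another on the time axis of $F'$. An argument of a kernel can be continued analytically into either neighbor. Two arguments can therefore be moved into different neighbors and brought back in the opposite order, like two cars at a railway junction. This forces the kernel to be analytic across the diagonal. The mechanism resembles the commutativity argument of \citet{Eckmann-Hilton_62}. For measurable $\varphi$ and $A$, the intervals will be replaced by complex analytic arcs.

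\subsection{The kernel identity}

Write $K_k$ and $K'_k$ for the kernels of $F$ and $F'$.

\begin{lemma}\label{le:kernel}
Under (a) or (b) there is a gain $B$ such that, for all $k$ and almost all $\tau$,
\begin{equation}\label{eq:kernel}
K_k(\varphi\tau_1,\ldots,\varphi\tau_k)(v_1,\ldots,v_k)=K'_k(\tau)\big(B(\tau_1)v_1,\ldots,B(\tau_k)v_k\big).
\end{equation}
A rearrangement is a symmetry of $F$ if and only if \eqref{eq:kernel} holds with $K'=K$ and $B=I$.
\end{lemma}

\begin{proof}
In case (a), there is a positive finite function $\delta$ such that $\int f=\int(f\circ\varphi)\delta$ for all integrable $f$. Let $E\subset[0,T']$ be a measurable set on which $A$ and $\delta$ are bounded. Take $u=\epsilon\,w\circ\varphi^{-1}$ with $w$ bounded and supported in $E$, and compare the coefficients of $\epsilon^k$. By polarization, a bounded symmetric kernel on $E^k$ is determined by the homogeneous form in $w$ that it defines. This gives \eqref{eq:kernel} on $E^k$ with $B=A/\delta$. An increasing sequence of such sets exhausts $[0,T']$.

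In case (b), composition with $\varphi$ in every variable is an isometry $U$ of the space of tensor-valued $L_2$ functions on $[0,T]^k$. The hypothesis gives $\langle K_k,Uf\rangle=\langle K_k,f\rangle$ for $f=u^{\otimes k}$ with $u$ bounded, and hence for all symmetric $f$. Taking $f=K_k$ gives $\|UK_k-K_k\|^2=0$. The converse is a change of variables.
\end{proof}

Let $\mu$ be the image of Lebesgue measure under $\tau\mapsto(\varphi\tau,\tau,B(\tau))$, and let $S$ be its support in $[0,T]\times[0,T']\times GL_m(\R)$. Points of $S$ are written $(\sigma,\tau,B)$. The first two marginals of $\mu$ have no atoms and have full support. Consider $k$ points of $S$ such that the $\sigma_j$ are distinct and the $\tau_j$ are distinct. Then
\begin{equation}\label{eq:onS}
K_k(\sigma_1,\ldots,\sigma_k)(v_1,\ldots,v_k)=K'_k(\tau_1,\ldots,\tau_k)(B_1v_1,\ldots,B_kv_k),
\end{equation}
because both sides are continuous near this point of the support of $\mu^k$.

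\subsection{Tracks}

A {\em side} of $[0,T]$ is a pair $e=(p,+)$ with $0\leq p<T$, or $e=(p,-)$ with $0<p\leq T$. It represents the points just to the right, or left, of its {\em base point} $p$. If $0<p<T$, the side is {\em inner}, and its {\em opposite} $\bar e$ is the other side based at $p$. The two {\em outer} sides $(0,+)$ and $(T,-)$ are declared opposite to each other. Pairs of opposite sides thus correspond to points of $\R/T\Z$.

A {\em track} is a sequence $(\sigma_n,\tau_n,B_n)$ in $S$ such that $\sigma_n$ and $\tau_n$ are strictly monotone and the unit vectors
\[
(\hat B_n,\hat b_n)=(B_n,1)/\|(B_n,1)\|\in\R^{m^2+1}
\]
converge. Its {\em source} is the side of $[0,T]$ from which $\sigma_n$ converges. Its {\em target} is the side of $[0,T']$ from which $\tau_n$ converges. Every sequence in $S$ with distinct $\sigma_n$ and distinct $\tau_n$ has a subsequence that is a track. By the properties of the marginals of $\mu$, every side of $[0,T]$ is therefore a source, and every side of $[0,T']$ is a target.

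A list of sides $e_1,\ldots,e_k$ determines a chamber as follows. Choose $\sigma_j$ on side $e_j$ very close to its base point, with the distances to the base points strictly decreasing in $j$, and take the chamber containing $(\sigma_1,\ldots,\sigma_k)$. Let $K[e_1,\ldots,e_k]$ be the germ of the corresponding branch at the tuple of base points. Define $K'[e'_1,\ldots,e'_k]$ in the same way. Two rules follow directly from the definition.
\begin{enumerate}
\item[(R1)] Suppose two consecutive entries of the list are interchanged, together with their variables. If they are different sides, the order of the variables on the time axis is unchanged. If they are the same side, the two variables are adjacent on the time axis, and only their order changes.
\item[(R2)] Replacing an inner side by its opposite does not change the chamber, provided that no later entry has the same base point.
\end{enumerate}

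\begin{lemma}\label{le:arcs}
To each track one can assign nonconstant holomorphic germs $\sigma(\zeta)$ and $\tau(\zeta)$, with $\sigma(0)=\lim\sigma_n$ and $\tau(0)=\lim\tau_n$, and matrices $B(\zeta)\in GL_m(\C)$ for small $\zeta\neq0$, with the following property. For any list of tracks, repetitions allowed, with sources $e_j$ and targets $e'_j$,
\begin{multline}\label{eq:transfer}
K[e_1,\ldots,e_k]\big(\sigma^1(\zeta_1),\ldots,\sigma^k(\zeta_k)\big)(v_1,\ldots,v_k)\\
=K'[e'_1,\ldots,e'_k]\big(\tau^1(\zeta_1),\ldots,\tau^k(\zeta_k)\big)\big(B^1(\zeta_1)v_1,\ldots,B^k(\zeta_k)v_k\big)
\end{multline}
for all sufficiently small nonzero $\zeta_j\in\C$ and all $v_j\in\C^m$. Here the superscript $j$ refers to the $j$th track.
\end{lemma}

\begin{proof}
Fix a track, and let $p=\lim\sigma_n$ and $q=\lim\tau_n$. The points $z_n=(\sigma_n,\tau_n,\hat B_n,\hat b_n)$ converge to a point $z_\infty\in\C^{m^2+3}$. Let $\mathcal J$ be the ideal of holomorphic germs at $z_\infty$ that vanish at $z_n$ for all large $n$. The ring of germs is Noetherian, so $\mathcal J$ has finitely many generators. Their common zero set $Z$ contains $z_n$ for large $n$. The function
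\[
D=(\sigma-p)(\tau-q)\,\hat b\,\det\hat B
\]
is nonzero at each $z_n$, so $z_\infty$ lies in the closure of $Z\setminus\{D=0\}$.

The curve selection lemma states that a point in the closure of a semianalytic set is the initial point of a real analytic arc whose remaining points lie in the set \citep{Lojasiewicz_65}. Complexify such an arc. The result is a holomorphic arc $z(\zeta)$ with $z(0)=z_\infty$ on which every element of $\mathcal J$ vanishes, while $D(z(\zeta))\neq0$ for small $\zeta\neq0$. Its components give $\sigma(\zeta)$, $\tau(\zeta)$, and $B(\zeta)=\hat B(\zeta)/\hat b(\zeta)$.

Now take a list of $k$ tracks. The function
\begin{multline*}
f(z^1,\ldots,z^k)=\hat b^1\cdots\hat b^k\,K[e_1,\ldots,e_k](\sigma^1,\ldots,\sigma^k)(v_1,\ldots,v_k)\\
-K'[e'_1,\ldots,e'_k](\tau^1,\ldots,\tau^k)(\hat B^1v_1,\ldots,\hat B^kv_k)
\end{multline*}
is holomorphic on a product of balls about the points $z^j_\infty$, and the balls do not depend on the $v_j$. Restrict each arc to a disc that it maps into the corresponding ball. By \eqref{eq:onS}, $f(z^1_{n_1},\ldots,z^k_{n_k})=0$ provided that each $n_j$ is sufficiently large in terms of the preceding indices.

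Fix such $n_1,\ldots,n_{k-1}$. As a function of its last argument, $f$ belongs to the ideal of the $k$th track. It therefore vanishes at $z^k(\zeta_k)$ for every $\zeta_k$ in the $k$th disc. Next fix $\zeta_k$ and $n_1,\ldots,n_{k-2}$, and apply the same reasoning to the preceding argument. After $k$ steps, $f$ vanishes on the product of the arcs. Division by $\hat b^1\cdots\hat b^k$ gives \eqref{eq:transfer}.
\end{proof}

A {\em probe} on a track is a pair $(\zeta,v)$ with $\zeta\neq0$ small and $v\in\C^m$. Its {\em $K$-value} is $(\sigma(\zeta),v)$, and its {\em $K'$-value} is $(\tau(\zeta),B(\zeta)v)$. For a list of probes, write $\langle a_1\cdots a_k\rangle$ for the common value of the two members of \eqref{eq:transfer}. By the open mapping theorem, every $(\sigma,v)$ with $\sigma$ sufficiently close to $\sigma(0)$, and different from it, is the $K$-value of a probe with $\zeta$ in any prescribed disc about zero. Since $B(\zeta)$ is invertible, the corresponding statement holds for $K'$-values. In particular, two branch germs that agree at the values of all probes on given tracks are equal.

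\subsection{Proof of Theorem~\ref{th:rigidity}}

\noindent{\em Step 1: $F'$ is not of Wiener type.} Suppose it is, and take all probes on one track. Computed from $K'$, the value $\langle a_1\cdots a_k\rangle$ is unchanged when two consecutive probes are interchanged. Computed from $K$, this says by (R1) that the condition of Lemma~\ref{le:walls} holds. Then $F$ is of Wiener type, a contradiction.

\medskip
\noindent{\em Step 2: the source and the target of a track determine each other.} Suppose two tracks have the same source and different targets. Let $b$ be a probe on the second track. Let $a$ be a probe, and $\alpha,\beta$ lists of probes of arbitrary lengths, on the first. Rule (R1) for $K'$ gives
\[
\langle\alpha\,a\,b\,\beta\rangle=\langle\alpha\,b\,a\,\beta\rangle.
\]
All these probes have the same source. So (R1) for $K$ and Lemma~\ref{le:walls} show that $F$ is of Wiener type, a contradiction. In the same way, two tracks with the same target and different sources contradict Step 1. Hence there is a bijection $\Theta$ from the sides of $[0,T]$ to the sides of $[0,T']$ such that every track with source $e$ has target $\Theta e$.

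\medskip
\noindent{\em Step 3: if $e$ and $\Theta e$ are inner, then $\Theta\bar e=\overline{\Theta e}$.} Suppose not. Let $p$ and $q$ be the base points of $e$ and $\Theta e$. Since $\Theta$ is injective, $\Theta\bar e$ is not based at $q$. Choose three tracks:
\[
\text{track 1 with source }e,\qquad\text{track 2 with source }\bar e,\qquad\text{track 3 with target }\overline{\Theta e}.
\]
Let $\alpha$ consist of $r$ probes on track 1 and $s$ probes on track 2, where $r,s\geq0$. Let $a$ and $b$ be probes on track 1. Choose a probe $a'$ on track 3 with the same $K'$-value as $a$, and a probe $b'$ on track 2 with the same $K$-value as $b$. Then
\begin{align*}
\langle\alpha\,a\,b\rangle
&=\langle\alpha\,a\,b'\rangle&&\text{by (R2) for $K$}\\
&=\langle\alpha\,a'\,b'\rangle&&\text{by (R2) for $K'$, as $\Theta\bar e$ is not based at $q$}\\
&=\langle\alpha\,a'\,b\rangle&&\text{by (R2) for $K$}\\
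&=\langle\alpha\,b\,a'\rangle&&\text{by (R1) for $K'$}\\
&=\langle\alpha\,b\,a\rangle&&\text{by (R2) for $K'$.}
\end{align*}
The first and last members are values of two branches of $K_{r+s+2}$ at the same arguments near $(p,\ldots,p)$. Their chambers differ by the interchange of two adjacent variables, with $r$ variables on one side of the pair and $s$ on the other. Since $r$ and $s$ are arbitrary, Lemma~\ref{le:walls} again shows that $F$ is of Wiener type, a contradiction.

\medskip
\noindent{\em Step 4: construction of the homeomorphism.} Let $e$ be inner. If $\Theta e$ or $\Theta\bar e$ is inner, then they are opposite by Step 3, applied to $e$ or $\bar e$. Otherwise they are the two outer sides, which are also opposite. Thus the images of the inner sides form a set closed under taking opposites. So does its complement, which consists of the images of the two outer sides. Therefore $\Theta$ maps opposite sides to opposite sides and induces a bijection $\theta:\R/T\Z\to\R/T'\Z$.

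Let $\Gamma$ be the closure of the projection of $S$ to $[0,T]\times[0,T']$. The limit of $(\sigma_n,\tau_n)$ along any track lies in $\Gamma$. Conversely, every point of $\Gamma$ is such a limit, since its neighborhoods have positive projected measure while horizontal and vertical lines have measure zero. The image of $\Gamma$ in the product of the two circles is therefore the graph of $\theta$. This graph is compact, so $\theta$ is a homeomorphism. Finally, $(\varphi\tau,\tau)\in\Gamma$ for almost all $\tau$, and hence $\varphi=\theta^{-1}$ almost everywhere. \qed

\begin{example}
The conclusion cannot be strengthened. Let $N_1,N_2$ be noncommuting real symmetric matrices, and put
\[
\dot Z=(u_1N_1+u_2N_2)Z,\qquad Z(0)=I,\qquad F[u]=\operatorname{tr}Z(T).
\]
The kernels are traces of time-ordered products of the $N_i$. They are invariant under every homeomorphism of the circle. So (a) holds with $F'=F$ and $A=|\varphi'|I$ for every such homeomorphism that is a time change. The functional is not of Wiener type because $\operatorname{tr}([N_1,N_2]^2)\neq0$.

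Neither can the hypotheses be dropped. The functional $\int_0^Tu_1$, which is of Wiener type, admits every rearrangement. If the branches are allowed to be merely smooth, then $F$ can be independent of the input on a subinterval, and that subinterval can be rearranged freely.
\end{example}

\section{Symmetries on a fixed interval}
\label{sec:fixed}

It remains to treat functionals of Wiener type. For such a functional, a {\em slice} is a function $\tau_1\mapsto K_k(\tau_1,\ldots,\tau_k)(v_1,\ldots,v_k)$, with all other arguments fixed, continued analytically to the largest possible open interval of $\R$. Let $N$ be the group of isometries $\nu$ of $\R$ such that $f\circ\nu=f$ for every slice $f$. Put $\Omega=N[0,T]$. Each kernel extends uniquely to a function on $\Omega^k$ that is $N$-invariant in each variable separately. Let $H$ be the group of isometries $\kappa$ of $\R$ that normalize $N$, map $\Omega$ onto itself, and satisfy
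\[
K_k(\kappa\tau_1,\ldots,\kappa\tau_k)=K_k(\tau_1,\ldots,\tau_k)\quad\text{on }\Omega^k,\quad k\geq1.
\]
The symbols $O(2)$ and $SO(2)$ denote the groups of rearrangements $\tau\mapsto\beta\pm\tau$ and $\tau\mapsto\beta+\tau$, respectively, taken modulo the length of the interval.

\begin{theorem}\label{th:fixed}
Let $F$ be an analytic functional on $[0,T]$.
\begin{enumerate}
\item If all its kernels are constant, then every rearrangement is a symmetry.
\item If $F$ is not of Wiener type, then $\Sym(F)$ is a closed subgroup of $O(2)$.
\item Otherwise $N$ is discrete, and a rearrangement $\varphi$ is a symmetry if and only if there is one $\kappa\in H$ such that $\varphi(\tau)\in N\kappa\tau$ for almost all $\tau$.
\end{enumerate}
In cases (2) and (3), every symmetry is invertible.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:kernel}, the symmetries are the rearrangements that fix all kernels. This gives (1). A measure-preserving homeomorphism of a circle is an isometry, and $O(2)$ acts continuously on $L_2([0,T]^k)$. So (2) follows from Theorem~\ref{th:rigidity}.

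In case (3) some slice is nonconstant. Its periods form a discrete group, so $N$ is discrete. The stated condition on $\varphi$ clearly implies that $\varphi$ fixes the kernels. Conversely, let $\varphi$ be a symmetry, and let $\Gamma\subset[0,T]^2$ be the support of the distribution of $(\varphi\tau,\tau)$. Both projections of $\Gamma$ are onto. By continuity,
\begin{equation}\label{eq:Gamma}
K_k(\sigma_1,\ldots,\sigma_k)=K_k(\tau_1,\ldots,\tau_k)\quad\text{if all }(\sigma_j,\tau_j)\in\Gamma.
\end{equation}
Consequently, for every slice $f$ there is a slice $f^\ast$ with $f\circ\varphi=f^\ast$ almost everywhere, and every slice is of the form $f^\ast$.

Take $f$ nonconstant. Then so is $f^\ast$, and both have finitely many critical points in $[0,T]$. If $I$ is an open interval on which $f'\neq0$, then $\varphi=(f|_I)^{-1}\circ f^\ast$ almost everywhere on $\varphi^{-1}(I)$. Thus, up to a null set, $[0,T]$ is a countable union of sets $E_\psi$ of positive measure on each of which $\varphi$ agrees with an analytic diffeomorphism $\psi$ between subintervals of $[0,T]$.

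The next claim is that each $\psi$ is an isometry. Choose $k$ such that $\partial K_k/\partial\tau_1\not\equiv0$, and define $\ell\geq0$ by
\[
\ell(\tau)^2=\int_{[0,T]^{k-1}}\Big\|\frac{\partial K_k}{\partial\tau_1}(\tau,y)\Big\|^2dy,
\]
using the Euclidean norm. Then $\ell$ is bounded and has finitely many zeros. For almost every $y$, the identity $K_k(\psi\tau,\varphi y)=K_k(\tau,y)$ holds almost everywhere on $E_\psi$, and hence on the whole domain of $\psi$. Differentiate in $\tau$, take squared norms, and integrate in $y$. Since $\varphi$ preserves measure, this gives
\[
\ell(\psi\tau)\,|\psi'(\tau)|=\ell(\tau).
\]
Every measurable $E\subset E_\psi$ is contained in $\varphi^{-1}(\psi E)$, so $|E|\leq|\psi E|=\int_E|\psi'|$. Hence $|\psi'|\geq1$ almost everywhere on $E_\psi$, and $\ell\circ\varphi\leq\ell$ almost everywhere on $[0,T]$. These two functions have the same integral, so they are equal. It follows that $|\psi'|=1$ almost everywhere on $E_\psi$. By analyticity, $\psi$ is the restriction of an isometry of $\R$.

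Let $\kappa$ be any one of these isometries. For every slice $f$, the functions $f\circ\kappa$ and $f^\ast$ agree on a set of positive measure. Both are maximal continuations, so $f\circ\kappa=f^\ast$. Thus composition with $\kappa$ permutes the slices, and $\kappa$ normalizes $N$. If $\kappa'$ is another of these isometries, then $f\circ\kappa'=f\circ\kappa$ for all $f$, so $\kappa'\in N\kappa$. Therefore $\varphi(\tau)\in N\kappa\tau$ almost everywhere.

Only finitely many elements of $N\kappa$ map some point of $[0,T]$ into $[0,T]$. Hence $\sigma\in N\kappa\tau$ for every $(\sigma,\tau)\in\Gamma$. As both projections of $\Gamma$ are onto, $\kappa\Omega=\Omega$, and \eqref{eq:Gamma} shows that $\kappa\in H$. Finally, $\varphi$ is an isometry on each set of a finite measurable partition. The images of these sets cover almost all of $[0,T]$, and their measures add up to $T$. They are therefore disjoint up to null sets, so $\varphi$ is invertible.
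\end{proof}

\section{Six classes of generating series}
\label{sec:six}

For $c\in\LC$, write $\Sym_t(c)=\Sym(F_{c,t})$. The {\em reversal} of $[0,t]$ is $\tau\mapsto t-\tau$. For $0<a<t$, the {\em folding group} about $a$ consists of all rearrangements of $[0,t]$ such that $\varphi(\tau)\in\{\tau,2a-\tau\}$ almost everywhere. Its elements reflect an arbitrary measurable set symmetric about $a$ and fix the complement.

\begin{definition}
A series $c\in\LC$ is {\em folded} if it is of Wiener type and there is a function $a$, real analytic at zero with $0<a(t)<t$ for small $t>0$, such that
\begin{equation}\label{eq:fold}
W_\bi(t;2a(t)-\tau_1,\tau_2,\ldots,\tau_k)=W_\bi(t;\tau_1,\tau_2,\ldots,\tau_k)
\end{equation}
as power series, for every $\bi$.
\end{definition}

\begin{theorem}\label{th:six}
For every $c\in\LC$ there is a $t_0>0$ such that, for all $t\in(0,t_0)$, the set $\Sym_t(c)$ is given by the first applicable row of the following table. All six cases occur.
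\begin{center}
\upshape
\begin{tabular}{cll}
& generating series & $\Sym_t(c)$\\ \hline
(1) & exchangeable & all rearrangements\\
(2) & cyclic and coefficient reversible & $O(2)$\\
(3) & cyclic & $SO(2)$\\
(4) & folded & folding group about $a(t)$\\
(5) & coefficient reversible & identity and reversal\\
(6) & none of the above & identity
\end{tabular}
\end{center}
\end{theorem}

No relation is assumed between the symmetries on intervals of different lengths. The following lemma is used to pass from a sequence of intervals to an identity of power series.

\begin{lemma}\label{le:periods}
Let $f(t,\tau)$ be holomorphic near the origin of $\C\times\C^k$, and let $d\in\C^k$. Suppose $t_n$ and $\alpha_n$ are nonzero complex numbers tending to zero such that $f(t_n,\tau+\alpha_nd)=f(t_n,\tau)$ for $\tau$ in a fixed neighborhood of zero. Then the derivative $\partial_df$ in the direction $d$ vanishes identically.
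\end{lemma}

\begin{proof}
Otherwise $\partial_df=t^rf_1$ with $f_1(0,\cdot)\not\equiv0$. The hypothesis gives $\int_0^1f_1(t_n,\tau+x\alpha_nd)\,dx=0$. In the limit $f_1(0,\tau)=0$, a contradiction.
\end{proof}

\subsection{Rotations and reflections}

\begin{lemma}\label{le:circle}
Let $c\in\LC$. If $c$ is coefficient reversible, then the reversal belongs to $\Sym_t(c)$, and if $c$ is cyclic, then $SO(2)\subset\Sym_t(c)$, whenever $Mt<1$. Conversely, let $t_n>0$ tend to zero.
\begin{enumerate}
\item[(a)] If each $\Sym_{t_n}(c)$ contains the reversal, then $c$ is coefficient reversible.
\item[(b)] If each contains a nontrivial rotation, then $c$ is cyclic.
\item[(c)] If each contains a reflection in $O(2)$ other than the reversal, then $c$ is cyclic and coefficient reversible.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:reversal}. If $c$ is cyclic, then
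\[
W_\bi(t;\tau)=\big(c,\ x_{i_1}e^{s_1x_0}\cdots x_{i_k}e^{(s_k+s_0)x_0}\big).
\]
This depends only on the cyclic sequence of letters and of arc lengths between consecutive $\tau_j$ in $\R/t\Z$. So the kernels are invariant under rotation.

For the converses fix $\bi$, let $\tilde\bi$ be its reversal, and put $\mathbf1=(1,\ldots,1)$. Each identity below is first obtained for $t=t_n$ on an open set of real $\tau$. For large $n$ it then holds on a fixed polydisc about zero. An identity with no other dependence on $n$ consequently holds for all small $t$.

(a) Invariance of the kernels gives
\begin{equation}\label{eq:Wrev}
W_\bi(t;\tau)=W_{\tilde\bi}(t;t-\tau_k,\ldots,t-\tau_1).
\end{equation}
The substitution reverses the list $s_0,\ldots,s_k$. Comparing coefficients in \eqref{eq:W} shows that $c$ is coefficient reversible.

(b) Let the rotation be by $\alpha=\alpha_n\in(0,t_n)$. Taking all $\tau_j$ in $(0,t-\alpha)$ gives $W_\bi(t;\tau+\alpha\mathbf1)=W_\bi(t;\tau)$. By Lemma~\ref{le:periods}, $\partial_{\mathbf1}W_\bi=0$. Since $\partial_{\mathbf1}=\partial_{s_k}-\partial_{s_0}$ and $\bi$ is arbitrary, $(c,x_0\eta)=(c,\eta x_0)$ for all words $\eta$. Next take $\tau_1>t-\alpha>\tau_2>\cdots>\tau_k$. The rotation moves $\tau_1$ from the largest position to the smallest. After a translation along $\mathbf1$ that removes $\alpha$, invariance reads
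\[
W_{i_1\cdots i_k}(t;\tau_1,\ldots,\tau_k)=W_{i_2\cdots i_ki_1}(t;\tau_2,\ldots,\tau_k,\tau_1-t).
\]
Setting $\tau_1=t$ and comparing coefficients gives $(c,x_i\eta)=(c,\eta x_i)$ for all $\eta$ and $i\geq1$. Hence $c$ is cyclic.

(c) The reflection is $\tau\mapsto\beta-\tau$ on $(0,\beta)$ and $\tau\mapsto\beta+t-\tau$ on $(\beta,t)$, where $\beta=\beta_n\in(0,t_n)$. Taking all $\tau_j$ in the first interval gives
\[
W_\bi(t;\tau)=W_{\tilde\bi}(t;\beta-\tau_k,\ldots,\beta-\tau_1).
\]
The second interval gives the same identity with $\beta+t$ in place of $\beta$. Thus $W_{\tilde\bi}(t_n;\cdot)$ has period $t_n\mathbf1$, and $\partial_{\mathbf1}W_{\tilde\bi}=0$ by Lemma~\ref{le:periods}. So $\beta$ may be replaced by $t$, which is \eqref{eq:Wrev}. Hence $c$ is coefficient reversible. Composing the given reflection with the reversal yields a nontrivial rotation, and (b) applies.
\end{proof}

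\subsection{Folding}

\begin{lemma}\label{le:fold}
Let $c\in\LC$ be of Wiener type and not exchangeable. If $c$ is folded, then $\Sym_t(c)$ is the folding group about $a(t)$ for all small $t>0$. Otherwise $\Sym_t(c)$ contains at most the identity and the reversal for all small $t>0$.
\end{lemma}

\begin{proof}
Some $W=W_\bi$ satisfies $\partial W/\partial\tau_1\not\equiv0$. Otherwise, by Lemma~\ref{le:wiener}, each $W_\bi$ would be a function of $s_0+\cdots+s_k$ that is symmetric in $\bi$, and $c$ would be exchangeable. For small $t>0$, the function $W(t;\cdot)$ is nonconstant and is a component of a kernel on the whole cube. Hence case (3) of Theorem~\ref{th:fixed} applies, with groups $N_t$ and $H_t$.

Apply Lemma~\ref{le:periods} to $W$ in the direction of $\tau_1$. It shows that, for small $t$, the group $N_t$ contains no nontrivial translation of length at most $2t$. Call $a\in[0,t]$ a {\em center} if the reflection about $a$ lies in $N_t$. It follows that there is at most one center, and that two distinct points of $[0,t]$ lie in the same $N_t$-orbit exactly when their midpoint is a center. Let $\varphi$ be a symmetry, and let $\kappa\in H_t$ be given by Theorem~\ref{th:fixed}.

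Suppose there is no center in $(0,t)$. For each $\tau\in[0,t]$, the orbit $N_t\kappa\tau$ meets $[0,t]$ in exactly one point. The resulting map of $[0,t]$ has a closed graph and so is continuous. It is injective because $\kappa$ normalizes $N_t$, and it preserves measure because it equals $\varphi$ almost everywhere. Thus $\varphi$ is the identity or the reversal.

Suppose there is a center $a\in(0,t)$. Choose $\nu\in N_t$ with $\nu\kappa a\in[0,t]$. This point is a center because $\nu\kappa$ normalizes $N_t$, so it equals $a$. Both isometries fixing $a$ lie in $N_t$, and hence $\kappa\in N_t$. By Theorem~\ref{th:fixed}, $\Sym_t(c)$ is the folding group about $a$.

It remains to relate centers to \eqref{eq:fold}. Let $\mathcal W$ be the family of all functions
\[
(t,a)\mapsto\big(\partial_{\tau_1}^{n_1}\cdots\partial_{\tau_k}^{n_k}W_\bi\big)(t;a,\ldots,a),\qquad n_1\text{ odd}.
\]
They are holomorphic on the common domain $M(|t-a|+|a|)<1$. By Taylor's theorem, $a\in[0,t]$ is a center if and only if they all vanish at $(t,a)$. If $c$ is folded, they all vanish at $(t,a(t))$ near $t=0$, and hence on a common interval of values of $t$. So $a(t)$ is a center for all small $t>0$.

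Conversely, suppose there are centers $a_n\in(0,t_n)$ with $t_n\to0$. Some member of $\mathcal W$ is nonzero, since centers are unique. By Puiseux's theorem, its zeros near the origin with $t\neq0$ lie on finitely many curves $\zeta\mapsto(\zeta^r,\hat a(\zeta))$, where $\hat a$ is holomorphic and $\hat a(0)=0$. One of these curves contains infinitely many of the points $(t_n,a_n)$. Every member of $\mathcal W$ therefore vanishes on it. This means that every $W_\bi(\zeta^r;\cdot)$ is even in $\tau_1$ about $\hat a(\zeta)$.

If $\omega^r=1$, then $W(\zeta^r;\cdot)$ is also even about $\hat a(\omega\zeta)$. It thus has period $2(\hat a(\zeta)-\hat a(\omega\zeta))$ in $\tau_1$. Lemma~\ref{le:periods} forces $\hat a(\omega\zeta)\equiv\hat a(\zeta)$. Hence $\hat a(\zeta)=a(\zeta^r)$ for a holomorphic germ $a$ satisfying \eqref{eq:fold}. Since $a(t_n)=a_n$ for infinitely many $n$, this germ is real, and both $a(t)$ and $t-a(t)$ are positive for small $t>0$. So $c$ is folded.
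\end{proof}

\subsection{Proof of Theorem~\ref{th:six}}

An exchangeable series has constant kernels, which gives row (1). Suppose $c$ is not of Wiener type. Then it is neither exchangeable nor folded, and $\Sym_t(c)\subset O(2)$ for small $t$ by Lemma~\ref{le:wiener} and Theorem~\ref{th:fixed}. Lemma~\ref{le:circle} determines which rotations and reflections are symmetries for small $t$. It gives rows (2), (3), (5), and (6).

Finally, suppose $c$ is of Wiener type and not exchangeable. None of the groups in Lemma~\ref{le:fold} contains $SO(2)$, so $c$ is not cyclic. That lemma gives row (4) if $c$ is folded. Together with Lemma~\ref{le:circle}, it gives row (5) or (6) otherwise. The next example shows that every row occurs. \qed

\begin{example}
With a single input, rows (1)--(6) are realized by the following polynomials:
\begin{enumerate}
\item $x_1$;
\item $x_0x_1x_0x_1+x_1x_0x_1x_0$;
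\item the sum of the six cyclic shifts of $x_0^2x_1x_0x_1^2$, none of which is its reversal;
\item $x_0x_1x_0$, whose kernel is $(t-\tau)\tau$;
\item $x_1x_0x_1$, whose kernel $|\tau_1-\tau_2|$ is not analytic across the diagonal;
\item $x_0x_1$, whose kernel is $t-\tau$.
\end{enumerate}
Every center function $a$ allowed in the definition occurs, as shown by the linear system with impulse response $(\tau-a(t))^2$.
\end{example}

\begin{example}
The globally and locally maximal palindromic linear systems of \citet{Gray-Verriest_25} have impulse responses that are nonconstant functions of $(t-\tau)\tau$. They are folded with $a(t)=t/2$. Their symmetry group on a short interval is therefore the entire folding group about $t/2$, of which the reversal is one element.
\end{example}

\begin{example}
The restriction to short intervals is needed. For $y(t)=\int_0^t\cos(\tau)u(\tau)\,d\tau$, the symmetry group is trivial when $t\leq\pi$, and it is the folding group about $\pi$ when $\pi<t\leq2\pi$. For larger $t$, symmetries can permute three or more sets on which the cosine takes the same values, as in case (3) of Theorem~\ref{th:fixed}.
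\end{example}

\section{State space realizations of symmetric systems}
\label{sec:state}

Consider a system that is real analytic near $z_0\in\R^n$,
\begin{equation}\label{eq:system}
\dot z=g_0(z)+\sum_{i=1}^mg_i(z)u_i,\qquad z(0)=z_0,\qquad y=h(z).
\end{equation}
Let $\mathfrak g$ be the Lie algebra generated by the germs of $g_0,\ldots,g_m$. Let $L_{x_i}$ be the Lie derivative along $g_i$, and extend linearly to polynomials using $L_{\xi\eta}=L_\eta L_\xi$. If $p\in\mathcal L(X)$, then $L_p$ is a vector field $g_p$, and these fields make up $\mathfrak g$. The generating series $(c,\eta)=L_\eta h(z_0)$ is locally convergent.

The system is {\em minimal} if $\mathfrak g$ spans $\R^n$ at $z_0$ and the covectors $dL_\eta h(z_0)$ span the dual space. For the existence of such realizations, see \citet{Fliess_83} and \citet{Beauchard-etal_26}. The first rank condition implies that an analytic germ $f$ is zero if $L_\eta f(z_0)=0$ for all $\eta$. Since $(c,\xi p\eta)=L_\eta L_pL_\xi h(z_0)$, a minimal system satisfies
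\begin{equation}\label{eq:minimal}
g_p=0\iff p\in\mathcal I_c.
\end{equation}

\subsection{Finite dimensionality of the Lie algebra}

\begin{theorem}\label{th:state-space}
Let \eqref{eq:system} be a minimal analytic system. If $\Sym_t(c)$ is nontrivial for arbitrarily small $t>0$, then $\mathfrak g$ is finite dimensional. More precisely:
\begin{enumerate}
\item If $c$ is cyclic, then $\dim\mathfrak g=n$. If $c$ is exchangeable, then $\mathfrak g$ is also abelian.
\item If $c$ is coefficient reversible, then $\dim\mathfrak g\leq n^2$.
\item If $c$ is folded, then the fields $\ad_{g_0}^lg_i$, $i\geq1$, $l\geq0$, span a finite dimensional abelian ideal of codimension at most one.
\end{enumerate}
\end{theorem}

The proof of (2) uses a count of parameters of the kind found in the theory of motion groups of two-point functions \citep{Mikhailichenko_85}.

\begin{proof}
By Theorem~\ref{th:six}, it suffices to prove (1)--(3).

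(1) If $g_p(z_0)=0$, then $(c,\xi p\eta)=(c,\eta\xi p)=L_pL_{\eta\xi}h(z_0)=0$ for all $\xi,\eta$. So $g_p=0$ by \eqref{eq:minimal}, and evaluation at $z_0$ is an isomorphism from $\mathfrak g$ to $\R^n$. If $c$ is exchangeable, then every $[x_i,x_j]$ lies in $\mathcal I_c$.

(2) Let $U$ be a complex neighborhood of $z_0$ on which the $g_i$ and $h$ are holomorphic. For an input $w$ on $[0,t]$, let $\Phi_w$ be the map from initial to final state. The fundamental formula of \citet{Fliess_81} states that, if $t$ and $\|w\|_1$ are small enough, then for every $f$ holomorphic on $U$,
\[
f\circ\Phi_w=\sum_\eta E_\eta[w](t)\,L_\eta f,
\]
with absolute and uniform convergence on a smaller complex neighborhood. Put $h_w=h\circ\Phi_w$. For $p\in\mathcal L(X)$ and $\xi\in X^\ast$, reversibility and \eqref{eq:reversal} give
\begin{equation}\label{eq:two-sided}
\begin{aligned}
L_\xi L_ph_w(z_0)&=\sum_\eta E_\eta[w](t)\,(c,\eta p\xi)
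=\sum_\eta E_{\tilde\eta}[\tilde w](t)\,(c,\tilde\xi\tilde p\tilde\eta)\\
&=\big(L_{\tilde p}L_{\tilde\xi}h\big)\big(\Phi_{\tilde w}(z_0)\big).
\end{aligned}
\end{equation}
A vector annihilated by all $dh_w(z_0)$ is annihilated by all $dL_\eta h(z_0)$, because a Chen--Fliess series determines its coefficients. So there are inputs $w_1,\ldots,w_n$ such that the $h_{w_j}$ are coordinates near $z_0$.

Since $\tilde p$ is a Lie polynomial, there is a linear map
\[
\mathcal L(X)\to\R^{n^2},\qquad p\mapsto\big(g_{\tilde p}(\Phi_{\tilde w_j}(z_0))\big)_{j=1}^n.
\]
If $p$ is in its kernel, then \eqref{eq:two-sided} vanishes for $w=w_j$ and all $\xi$. Hence $L_ph_{w_j}=0$ for every $j$, and so $g_p=0$. Therefore $\dim\mathfrak g\leq n^2$.

(3) Single out one variable $\tau_j$ in a series $W_\bi$, and expand in $t$ and the remaining variables. The coefficients are convergent series in one variable. Let $V$ be the span of all series so obtained. By Lemma~\ref{le:wiener}, the same space results if only the last variable, or only the first, is ever singled out. For the last variable, \eqref{eq:Wb} shows that each coefficient has the form
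\[
(c,q\,b_i(\tau))=dL_qh(z_0)\sum_{l\geq0}\frac{(-\tau)^l}{l!}\,g_{\ad^lx_i}(z_0)
\]
with $q$ a polynomial. Thus $\dim V\leq mn$.

Now let $f(t,\tau_1)$ be a nonzero coefficient of some $W_\bi$ with respect to $\tau_2,\ldots,\tau_k$. Since $V$ is finite dimensional, $f$ is a finite sum of products. Together with \eqref{eq:fold}, this gives
\[
f(t,\tau)=\sum_{j=1}^r\alpha_j(t)v_j(\tau)=\sum_{j=1}^r\alpha_j(t)v_j(2a(t)-\tau),
\]
where the $v_j\in V$ are linearly independent, and so are the $\alpha_j$. The $\alpha_j$ converge, being linear combinations of $\tau$-derivatives of $f$ at $\tau=0$. As $a$ is nonconstant, there is an interval of small $t$ on which neither $a'$ nor the Wronskian of the $\alpha_j$ vanishes. On it, the $\alpha_j$ are annihilated by a monic differential operator of order $r$ in $t$. Apply this operator to the last identity, and put $x=2a(t)-\tau$. For each fixed $t$, the result shows that the function
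\[
x\mapsto(2a'(t))^r\sum_j\alpha_j(t)v_j^{(r)}(x)
\]
belongs to $V_f=\operatorname{span}\{v_j^{(l)}:1\leq j\leq r,\ 0\leq l<r\}$. The vectors $(\alpha_j(t))_j$ span $\R^r$, so every $v_j^{(r)}$ belongs to $V_f$. Thus $V_f$ is finite dimensional and closed under differentiation.

Finitely many spaces $V_f$ have a sum containing $V$. Hence there is a nonzero polynomial $\chi$ with $\chi(d/d\tau)V=0$, and so $\chi(\partial_{\tau_j})W_\bi=0$ for all $\bi$ and $j$. In \eqref{eq:W}, differentiation in $\tau_j$ replaces $x_{i_j}$ by $-\ad x_{i_j}$. Therefore $\chi(-\ad)x_i\in\mathcal I_c$ for $i\geq1$. By \eqref{eq:minimal}, the fields $\ad_{g_0}^lg_i$ span a finite dimensional space. They commute because $c$ is of Wiener type, and together with $g_0$ they then span $\mathfrak g$.
\end{proof}

\begin{example}
The bound in (2) is attained for every $n$. Let $N_0=\operatorname{diag}(2,4,\ldots,2^n)$, let $N_1$ be the matrix of ones, and take
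\[
\dot z=(N_0+N_1u)z,\qquad z(0)=z_0\neq0,\qquad y=z_0^Tz.
\]
The generating series is coefficient reversible because both matrices are symmetric. The differences $2^j-2^k$, $j\neq k$, are distinct, so the brackets $\ad_{N_0}^lN_1$, $l\geq1$, span all matrices with zero diagonal. As $\operatorname{tr}N_0\neq0$, the two matrices generate $\mathfrak{gl}_n(\R)$. The system is minimal, and $\dim\mathfrak g=n^2$.

In contrast, the minimal scalar system $\dot z=1+z^3u$, $y=z$ has an infinite dimensional Lie algebra. It therefore has no nontrivial rearrangement symmetry on any sufficiently short interval.
\end{example}

\subsection{Realizations on Lie groups}

Let \eqref{eq:system} be minimal with $\mathfrak g$ finite dimensional, as in Theorem~\ref{th:state-space}. Let $G$ be the simply connected Lie group with Lie algebra $\mathcal L(X)/\mathcal I_c$, and let $\bar x_i$ be the class of $x_i$. The anti-homomorphism $p\mapsto g_p$ integrates to a local left action of $G$ near $z_0$. With $f(\gamma)=h(\gamma z_0)$, the input-output map is realized by
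\begin{equation}\label{eq:group}
\dot\gamma=\Big(\bar x_0+\sum_{i=1}^mu_i\bar x_i\Big)\gamma,\qquad\gamma(0)=1,\qquad y=f(\gamma).
\end{equation}

\begin{corollary}
In this setting, $c$ is cyclic if and only if $f(\gamma\gamma')=f(\gamma'\gamma)$ near the identity. It is coefficient reversible if and only if $G$ has an anti-automorphism $\gamma\mapsto\gamma^\ast$, whose differential fixes every $\bar x_i$, such that $f(\gamma^\ast)=f(\gamma)$ near the identity.
\end{corollary}

\begin{proof}
Let $\gamma[w]$ be the final state of \eqref{eq:group} for a piecewise constant input $w$. Since the $\bar x_i$ generate the Lie algebra, the states reached by arbitrarily short and small inputs of this kind contain a nonempty open set \citep{Krener_74}. If $c$ is cyclic, then rotation invariance gives $f(\gamma[w]\gamma[w'])=f(\gamma[w']\gamma[w])$, and this identity extends by analyticity.

If $c$ is coefficient reversible, then $p\mapsto\tilde p$ preserves $\mathcal I_c$. It induces an anti-automorphism of the Lie algebra, and hence of $G$. Writing $\gamma[w]$ as a product of exponentials shows that $\gamma[w]^\ast=\gamma[\tilde w]$. So $f(\gamma^\ast)=f(\gamma)$ on an open set, and then near the identity.

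Conversely, the stated identities give invariance under rotations or reversal for small piecewise constant inputs, and by continuity for all small inputs. Lemma~\ref{le:circle} completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

An analytic functional that is not of Wiener type was shown to determine the circular order of time up to reversal, even under measurable time changes and gains. This led to a description of the rearrangement symmetries of every analytic functional. For a locally convergent single-output series on short intervals, six types occur, and they are distinguished by whether the series is exchangeable, cyclic, coefficient reversible, or folded. For a minimal analytic state space system, each of the five nontrivial types forces the Lie algebra to be finite dimensional.

\end{document}
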